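\documentclass[runningheads]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\begin{document}
\title{Fair and Efficacious Machine Scheduling:\\ A Short Proof with the Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A scheduler that serves jobs in random order treats everybody alike, but its total completion time can be far from optimal. Niu, Totschnig and Vetta showed that a little bias removes most of this loss. Call a mechanism {\em $\e$-fair} if the expected completion time of each job is at most $1+\e$ times its value when the jobs are sent to independent, uniformly random machines and served in random order. For $0<\e\le 1$ and identical machines, their theorem gives an $\e$-fair mechanism whose expected total completion time is within a factor $\frac{1}{4\e}+1+\frac{\e}{4}$ of optimal. We give a short proof of this theorem. After the job sizes are truncated at one threshold, the bound follows from two one-line estimates and the inequality $4ab\le (a+b)^2$. The proof yields the smaller factor $\frac{1}{4\e}+\frac12+\frac{\e}{4}$. We also show that this factor is optimal among all randomized $\e$-fair mechanisms, for every fixed number of machines.
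\end{abstract}

\section{Introduction}\label{sec:intro}
An algorithm that ignores the personal data of its users cannot discriminate on the basis of that data, but neither can it use the data to help them. Machine scheduling shows how costly this can be. Serving the shortest jobs first minimizes the total completion time, yet it always puts the same agents at the back of the queue. Serving $n$ jobs in random order favours nobody, yet it can cost $\Omega(n)$ times as much.

Must we choose between the two? Niu, Totschnig and Vetta~\cite{NTV22} proved that we need not. Their mechanism serves the smallest jobs first, until about an $\e$ fraction of the total work is done, and then serves the others in random order. In expectation, no agent loses more than an $\e$ fraction relative to a fully random order, and the social cost is at most $\frac{1}{4\e}+1+\frac{\e}{4}$ times the optimum.

The mechanism is simple, but its analysis is not. The proof in~\cite{NTV22} first applies two transformations to reach an extremal instance. It then maximizes a rational function of three parameters by differentiating in one of them. The maximizer involves a square root, and the resulting expression is bounded by means of an auxiliary function and a monotonicity claim in the other two parameters. A further rounding argument is used when no set of smallest jobs makes up exactly an $\e$ fraction of the work.

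Our purpose is to show that all of these steps can be dropped. We work directly with the given instance and summarize it by one number: the total size $U$ that remains when every job is truncated at the size of the smallest randomly ordered job. The optimal cost and the loss due to randomization are each bounded by a quadratic in $U$, and dividing one bound by the other proves the theorem.

\subsection{Overview and Results}
Section~\ref{sec:background} discusses earlier work and identifies the ideas that we borrow. Section~\ref{sec:model} describes the model, and Section~\ref{sec:Pareto} the mechanism of~\cite{NTV22}.

Section~\ref{sec:ratio} contains the new proof. For one machine and every target $0<\e\le 1$, we show that the mechanism is $\e$-fair and has efficacy ratio at most
\[
\frac{(1+\e)^2}{4\e}\ =\ \frac{1}{4\e}+\frac12+\frac{\e}{4}.
\]
We then prove that no $\e$-fair mechanism has a smaller ratio. These results imply both the upper bound $\frac{1}{4\e}+1+\frac{\e}{4}$ of~\cite{NTV22} and its lower bound $\frac{1}{4\e}+\frac12$, which was given there for the class of priority scheduling mechanisms. In Section~\ref{sec:multiple} we obtain the same exact ratio for every fixed number of identical machines, with fairness measured against independent random assignment as in~\cite{NTV22}. All proofs are self-contained.

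\section{Background and Related Work}\label{sec:background}
The worst-case loss of welfare caused by a fairness constraint is known as the {\em price of fairness}, following Bertsimas et al.~\cite{BFT11} and Caragiannis et al.~\cite{CKK12}. In scheduling, Agnetis et al.~\cite{ACN19} study it for two agents sharing a machine, and Feldman et al.~\cite{FGNP25} study the makespan achievable by proportional mechanisms with payments. Dell'Amico et al.~\cite{DCM15} consider preemptive schedules in which no job finishes later than it does under a reference scheduler.

The closest work is, of course, that of Niu et al.~\cite{NTV22}, and theirs is the only earlier proof of the theorem that we know. The model and the mechanisms, for one machine and for several, are due to them. So are the calculation behind our Theorem~\ref{thm:fair}, the reduction from several machines to one, and the idea of scaling the threshold size to $1$. Our lower bound instance is a variant of theirs in which the single large job is split into many. They also characterize the Pareto optimal priority mechanisms. We neither use nor reprove that characterization, since our lower bound covers every mechanism.

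Bounding completion times from below by the square of a total size is a classical idea; see Eastman et al.~\cite{EEI64} and Queyranne~\cite{Que93}. Our inequality~(\ref{eq:work}) is a weak form of their inequalities, and~(\ref{eq:opt-bound}) is the same estimate applied to truncated sizes. One can also deduce~(\ref{eq:opt-bound}), by Cauchy--Schwarz, from the inner product formula of Cole et al.~\cite[Lemma~3.1]{CCGMO10} for the cost of Smith's rule. Lemma~\ref{lem:blocks} is a textbook fact~\cite{CMM67}. What we add is the observation that a single truncation controls both the optimal cost and the loss of the mechanism, and does so with the best possible constant.

\section{The Machine Scheduling Problem}\label{sec:model}
Each of $n$ agents owns one job. The jobs have sizes $0\le d_1\le d_2\le\cdots\le d_n$, with total $D>0$. They are available at time zero and are processed without preemption on $m$ identical machines. A {\em mechanism} $\A$ outputs a possibly random schedule. We write $c_i(\A)$ for the expected completion time of job $i$, and $c(\A)=\sum_i c_i(\A)$ for the {\em social cost}. Until Section~\ref{sec:multiple} we take $m=1$.

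\subsection{Fair Schedules and Optimal Schedules}
In a schedule without idle time, the social cost is $D$ plus, for each pair of jobs, the size of whichever comes first. Hence an optimal mechanism $\A^*$ is {\tt Smith's Rule}~\cite{Smi56}, which uses the order $1,2,\dots,n$. Its cost is
\begin{equation}\label{eq:opt}
c(\A^*)\ =\ \sum_{1\le i\le j\le n} d_i .
\end{equation}
The benchmark for fairness is the mechanism $\A^f$ that uses a uniformly random order. Every other job then precedes job $i$ with probability $\frac12$, so
\begin{equation}\label{eq:fair}
c_i(\A^f)\ =\ d_i+\tfrac12(D-d_i)\ =\ \tfrac12(D+d_i).
\end{equation}

\subsection{Near-Fair Mechanisms}
A mechanism $\A$ is {\em $\e$-fair on an instance} if $c_i(\A)\le(1+\e)\,c_i(\A^f)$ for every job $i$. It is {\em $\e$-fair} if this holds on every instance. Its {\em efficacy ratio} is the supremum of $c(\A)/c(\A^*)$ over all instances, with any number of jobs. Smith's Rule finishes every job by time $D$, so it is $1$-fair by~(\ref{eq:fair}). The range of interest is therefore $0<\e\le1$.

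\section{Pareto Scheduling Mechanisms}\label{sec:Pareto}
For $0\le k<n$, the {\em Pareto scheduling mechanism} $\A^k$ of~\cite{NTV22} serves jobs $1,\dots,k$ in that order and then serves the remaining jobs in uniformly random order. For $0\le k\le n$, let
\[
\e_k\ =\ \frac{d_1+\cdots+d_k}{D},
\]
so that $0=\e_0\le\e_1\le\cdots\le\e_n=1$. Given a target $0<\e\le1$, let $\A_\e$ be the mechanism that runs $\A^k$ for the largest $k<n$ with $\e_k\le\e$. This choice of $k$ satisfies
\begin{equation}\label{eq:choice}
\e_k\ \le\ \e\ \le\ \e_{k+1}.
\end{equation}
The left inequality will give fairness and the right inequality will give efficacy. This is why no rounding argument is needed.

\section{Fair and Efficacious Scheduling}\label{sec:ratio}

\subsection{The Fairness of Pareto Scheduling}
\begin{theorem}\label{thm:fair}
On a single machine, $\A^k$ is $\e$-fair on every instance with $\e_k\le\e$.
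\end{theorem}
\begin{proof}
A job $i\le k$ finishes by time $\e_kD\le\frac12(1+\e_k)D$. A job $i>k$ has expected completion time
\[
\e_kD+\tfrac12\big((1-\e_k)D+d_i\big)\ =\ \tfrac12\big((1+\e_k)D+d_i\big).
\]
Both quantities are at most $(1+\e)\cdot\frac12(D+d_i)$.
\qed
\end{proof}

\subsection{The Efficacy of Pareto Scheduling}
We come to the main argument.

\begin{theorem}\label{thm:upper}
On a single machine, $c(\A^k)\le\frac{(1+\e)^2}{4\e}\cdot c(\A^*)$ on every instance with $0<\e\le\e_{k+1}$.
\end{theorem}
\begin{proof}
As $\e_{k+1}>0$, we have $d_{k+1}>0$ and may scale so that $d_{k+1}=1$. Put $u_i=\min(d_i,1)$ and $U=\sum_i u_i$. Then
\begin{equation}\label{eq:U}
D-U\ =\ \sum_{j>k}(d_j-1)
\qquad\text{and}\qquad
n-k-1\ =\ U-\e_{k+1}D\ \le\ U-\e D.
\end{equation}
Since $d_i\ge u_i\ge u_iu_j$, the optimal cost satisfies
\begin{equation}\label{eq:opt-bound}
c(\A^*)\ =\ \sum_{i\le j}d_i\ \ge\ \sum_{i\le j}u_iu_j\ \ge\ \tfrac12U^2 .
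\end{equation}
The only pairs that $\A^k$ can order differently from $\A^*$ are those with $k<i<j$. Such a pair is reversed with probability $\frac12$, at an extra cost of $d_j-d_i\le d_j-1$. For each $j$ there are at most $n-k-1$ choices of $i$. So, by~(\ref{eq:U}),
\begin{equation}\label{eq:loss}
c(\A^k)-c(\A^*)\ \le\ \tfrac12(n-k-1)\sum_{j>k}(d_j-1)\ \le\ \tfrac12(U-\e D)(D-U).
\end{equation}
Divide~(\ref{eq:loss}) by~(\ref{eq:opt-bound}), write $x=\e D/U$, and apply $4ab\le(a+b)^2$:
\[
\frac{c(\A^k)}{c(\A^*)}\ \le\ 1+\frac{(1-x)(x-\e)}{\e}\ \le\ 1+\frac{(1-\e)^2}{4\e}\ =\ \frac{(1+\e)^2}{4\e}.
\]
This is the claimed bound.
\qed
\end{proof}

Taking $\e=\e_k>0$ gives the upper bound of~\cite[Theorem~2]{NTV22}, with $\frac12$ to spare. For an arbitrary target, we combine the two theorems with~(\ref{eq:choice}).

\begin{corollary}\label{cor:single}
On a single machine, for every $0<\e\le1$, the mechanism $\A_\e$ is $\e$-fair and has efficacy ratio at most $\frac{(1+\e)^2}{4\e}$.
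\end{corollary}

\subsection{A Matching Lower Bound on the Efficacy Ratio}
Could some other mechanism do better? Let $C_i$ be the completion time of job $i$ in any schedule. It includes the size of job $i$ and of every earlier job. Therefore
\begin{equation}\label{eq:work}
\sum_i d_iC_i\ \ge\ \sum_{i\le j}d_id_j\ \ge\ \tfrac12D^2 .
\end{equation}
Fairness limits how much of this sum the large jobs can carry, and the small jobs must carry the rest.

\begin{theorem}\label{thm:lower}
Fix $0<\e<1$. For all large $k$ there is a single-machine instance $I_k$ with $\e_k=\e$ such that every mechanism $\A$ that is $\e$-fair on $I_k$ satisfies
\[
\frac{c(\A)}{c(\A^*)}\ \ge\ \frac{(1+\e)^2}{4\e}-O(k^{-1/2})
\]
on $I_k$, where the implied constant depends only on $\e$. In particular, every $\e$-fair mechanism has efficacy ratio at least $\frac{(1+\e)^2}{4\e}$.
\end{theorem}
\begin{proof}
Let $D=k/\e$. Take $N=\lfloor\frac{2k}{1+\e}\rfloor\ge k$ jobs of size $1$, and $s=\lceil\sqrt D\,\rceil$ large jobs of size $b=(D-N)/s$. Thus
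\[
N=\frac{2\e}{1+\e}\,D+O(1),\qquad sb=\frac{1-\e}{1+\e}\,D+O(1),\qquad b=\Theta(\sqrt D).
\]
For large $k$ we have $b>1$, and so $\e_k=k/D=\e$.

By fairness, each large job has expected completion time at most $\frac12(1+\e)(D+b)$. Take expectations in~(\ref{eq:work}) and subtract the terms of the large jobs. What remains on the left is the cost of the unit jobs, so
\begin{equation}\label{eq:lb-alg}
2\,c(\A)\ \ge\ D^2-sb\,(1+\e)(D+b)\ =\ \e D^2-O(D^{3/2}).
\end{equation}
Serving the unit jobs first shows that
\begin{equation}\label{eq:lb-opt}
2\,c(\A^*)\ \le\ N(N+1)+2sD\ =\ \frac{4\e^2}{(1+\e)^2}\,D^2+O(D^{3/2}).
\end{equation}
Dividing~(\ref{eq:lb-alg}) by~(\ref{eq:lb-opt}) completes the proof.
\qed
\end{proof}

By Theorem~\ref{thm:fair}, this applies to $\A^k$ on $I_k$, and so it implies the lower bound of~\cite[Theorem~3]{NTV22}. For $\e=1$ the ratio in Corollary~\ref{cor:single} equals $1$ and is trivially optimal.

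\section{Scheduling on Multiple Machines}\label{sec:multiple}
Now let $m$ be arbitrary. The benchmark $\A^f$ sends each job to an independent, uniformly random machine, and orders the jobs on each machine uniformly at random. Hence
\begin{equation}\label{eq:fair-m}
c_i(\A^f)\ =\ d_i+\frac{D-d_i}{2m}.
\end{equation}
This is the quantity against which fairness is measured in~\cite[Theorem~5]{NTV22}. We continue to write $\A^*$ for an optimal mechanism.

\subsection{Optimal Scheduling on Multiple Machines}
Pad the instance with jobs of size zero until $m$ divides $n$. This changes neither~(\ref{eq:fair-m}) nor the optimal cost, as such jobs can be served at time zero. Cut the sorted list of jobs into consecutive {\em blocks} of $m$ jobs. A {\em block assignment} gives each machine exactly one job from each block.

\begin{lemma}\label{lem:blocks}
Any block assignment, followed by Smith's Rule on each machine, is optimal.
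\end{lemma}
\begin{proof}
Idle time never helps. Without it, a job that is $r$th from the end on its machine contributes $r$ times its size to the social cost. Each multiplier $r$ occurs at most $m$ times, so the $\ell$th smallest multiplier is at least $\lceil\ell/m\rceil$. By the rearrangement inequality, every schedule costs at least $\sum_{\ell=1}^n\lceil\ell/m\rceil\, d_{n+1-\ell}$. The schedules in the statement have exactly this cost.
\qed
\end{proof}

\subsection{Fair and Efficacious Scheduling on Multiple Machines}
Following~\cite{NTV22}, we match each block to the machines by an independent, uniformly random bijection. We then run $\A_\e$ separately on each machine; a machine of load zero may use any order. Call this mechanism $\A_{\e,m}$.

\begin{theorem}\label{thm:multi}
For every $m\ge1$ and $0<\e\le1$, the mechanism $\A_{\e,m}$ is $\e$-fair with respect to~(\ref{eq:fair-m}) and has efficacy ratio at most $\frac{(1+\e)^2}{4\e}$.
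\end{theorem}
\begin{proof}
Condition on the block assignment. By Corollary~\ref{cor:single}, the expected cost on each machine is at most $\frac{(1+\e)^2}{4\e}$ times its cost under Smith's Rule. By Lemma~\ref{lem:blocks}, the latter costs sum to $c(\A^*)$. This proves the efficacy bound.

Let $W_i$ be the total size of the other jobs on the machine of job $i$. By Corollary~\ref{cor:single} and~(\ref{eq:fair}), the conditional expected completion time of job $i$ is at most $(1+\e)(d_i+\frac12W_i)$. Now average over the assignment. Another job shares a machine with job $i$ with probability $0$ if it is in the same block, and $1/m$ otherwise. So $W_i$ has expectation at most $(D-d_i)/m$, and fairness follows from~(\ref{eq:fair-m}).
\qed
\end{proof}

\subsection{The Lower Bound for Multiple Machines}
\begin{theorem}\label{thm:multi-lower}
For every fixed $m\ge1$ and $0<\e\le1$, any mechanism for $m$ machines that is $\e$-fair with respect to~(\ref{eq:fair-m}) has efficacy ratio at least $\frac{(1+\e)^2}{4\e}$.
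\end{theorem}
\begin{proof}
The case $\e=1$ is trivial. For $\e<1$, let $\A$ be such a mechanism and take the instances $I_k$ from the proof of Theorem~\ref{thm:lower}. Implied constants may now depend on $m$ as well as $\e$. If a schedule has machine loads $L_1,\dots,L_m$, then applying~(\ref{eq:work}) to each machine gives $\sum_i d_iC_i\ge\frac12\sum_hL_h^2\ge\frac{D^2}{2m}$. By fairness, each large job has expected completion time at most $(1+\e)(\frac{D}{2m}+b)$. Taking expectations and subtracting the terms of the large jobs, we get
\[
2m\,c(\A)\ \ge\ D^2-sb\,(1+\e)(D+2mb)\ =\ \e D^2-O(D^{3/2}).
\]
On the other hand, we may place at most $\lceil N/m\rceil$ unit jobs on each machine and serve the large jobs last. Thus
\[
2m\,c(\A^*)\ \le\ (N+m)(N+2m)+2msD\ =\ \frac{4\e^2}{(1+\e)^2}\,D^2+O(D^{3/2}).
\]
Divide the first bound by the second and let $k\to\infty$.
\qed
\end{proof}

\section{Conclusion}
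Truncating the job sizes reduces the theorem of Niu, Totschnig and Vetta to the two estimates~(\ref{eq:opt-bound}) and~(\ref{eq:loss}). Nothing is lost in the worst case: for $0<\e\le1$ and any fixed number of identical machines, the price of $\e$-fairness relative to independent random assignment is exactly $\frac{(1+\e)^2}{4\e}$. It would be interesting to know whether an equally direct argument determines the trade-off when jobs have release dates or machines have different speeds.

\end{document}
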